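# Communication-Free Execution of Private Reach-Avoid Plans at Proportional Rates under Relative-Distance Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ planar point agents with bounded speed that must stay within range of their initial neighbors and cannot exchange messages. Each agent has a private weight $w_i$ and a private infinite plan, obtained for instance from a Linear Temporal Logic (LTL) formula. It must visit its regions in the planned order and must never enter one out of turn.

The regions are separated discs, and the convex hull of the initial positions stays clear of them. The agents know $N$ and the workspace and agree on which way is clockwise. They need no common axes.

We give a randomized feedback law under which all plans are executed almost surely, on any connected graph and despite sufficiently small measurement errors and disturbances. Up to any prescribed relative error, agent $i$ advances at the long-run rate $\beta w_i$, with the same $\beta$ for all agents. In normalized units, $\beta\ge c_0/(\|w\|_2\sqrt{1+\ln N})$ for an absolute constant $c_0$. For a team of small spatial extent, this is within $O(\log N)$ of the best worst-case guarantee of a centralized controller, and within $O(\sqrt{\log N})$ for equal weights. The gains and the error tolerance depend only on public data, but they are not computed explicitly.

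**Keywords:** Multi-Agent Systems; LTL; Hybrid Systems; Potential Fields; Invariant Measures.

## 1. Introduction

Temporal logic control of a team can start from one global formula or from local formulas assigned to the individual agents; see [1] for a recent account. The second, bottom-up, approach is attractive because each task can be designed separately. That separation is lost when the agents must stay close together, since every agent is then taken wherever the others go. Existing remedies include selecting a leader [2] and running observers over a communication graph [3].

Guo, Tumova and Dimarogonas [4] showed that messages can be avoided. Their agents are pulled towards private goals by potentials of logarithmic growth, and the team converges to one of the goals. For infinite plans the same agent may win forever. They therefore add a protocol in which every agent detects and counts the arrivals of every other agent. This protocol needs a complete sensing graph and exact measurements, and removing both requirements is left open in [4].

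Two further questions remain. First, an agent in [4] may cross a region and ignore its label, so a requirement such as "stay out of $B$ until $A$ has been visited" is not enforced on its motion. Second, nothing is guaranteed about how fast a plan advances.

Avni et al. [5] study a related problem on graphs, where a random scheduler interleaves independently designed policies. They obtain almost-sure satisfaction of liveness objectives, and they show that safety objectives require communication in their model.

In this work we address all four points with one mechanism. No agent leads and no arrivals are counted. All private controllers act at once, and the coupling averages them. Each agent contributes a sink at its next waypoint, an equal source at its previous waypoint, and a vortex around each region that it must currently avoid. The area absorbed by a sink is returned when that sink becomes a source, so the sum of the controllers preserves area on the hybrid state space. This has three consequences:

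- The flux through each agent's waypoints equals its own weight, whatever the other tasks are. This gives proportional rates.
- Each vortex creates a closed streamline that keeps the team out of a region known to only one agent.
- The source-sink fields of different agents are orthogonal on average. Their sum therefore has size about $\|w\|_2$ rather than $\|w\|_1$. With equal weights, each agent advances at a rate of order at least $1/\sqrt{N\log N}$. Taking turns in a fixed order guarantees only order $1/N$.

Several ingredients are borrowed. The edge potential and the logarithmic attraction come from [4]. Volume arguments for logarithmic fields underlie gravitational allocation [6], where the mean travel distance is also expressed as an integral of the field. The factor $\sqrt{\log N}$ is familiar from optimal matching [7]. Stream functions and circulating fields have been used for obstacle avoidance [8, 9], and strong coupling is known to average heterogeneous dynamics [10]. Adding mechanisms that separately preserve a measure is a principle of event-chain sampling [11]. The smoothing effect of random switching times is studied in [12]. Our contribution is the hybrid law in which these ideas compose private reach-avoid plans, together with its safety, rate and robustness guarantees.

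Sec. 2 collects preliminaries and Sec. 3 states the problem. Sec. 4 develops the solution and ends with the main result, Theorem 8. Sec. 5 compares it with centralized control, and Sec. 6 concludes.

## 2. Preliminaries

For LTL we refer to [13]. A satisfiable formula has a satisfying word consisting of a finite prefix and a periodic suffix. A formula without the *next* operator is insensitive to finite repetitions of letters.

A *piecewise deterministic Markov process* [14] on $\mathbb R^2\times M$, with $M$ finite, follows a vector field determined by its mode $m\in M$ and changes mode with state-dependent intensities. Our fields and intensities are smooth and bounded, with bounded derivatives. We write $\mathcal L$ for the generator, $P_t$ for the semigroup, $R_\alpha=\int_0^\infty e^{-\alpha t}P_t\,dt$ for the resolvent, and $\xi(\phi)=\int\phi\,d\xi$. We use three standard facts.

**(F1)** The semigroup preserves $C_b^1$, and a probability measure $\xi$ is invariant if and only if $\xi(\mathcal L\phi)=0$ for all $\phi\in C_b^1$. If $\xi$ is also ergodic, then $\alpha R_\alpha\phi\to\xi(\phi)$ in $L^1(\xi)$ as $\alpha\to0$, for bounded $\phi$.

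**(F2)** Let $\Phi_n\to\Phi$ locally in $C^1$, as maps from an open subset of $\mathbb R^j$ to $\mathbb R^2$, and let $D\Phi$ have rank two everywhere. If $p_n\to p$ in $L^1$, then the image of $p_n\,dx$ under $\Phi_n$ converges in total variation to the image of $p\,dx$ under $\Phi$, which is absolutely continuous. This follows by completing $\Phi$ locally to a diffeomorphism and changing variables; see also [15].

**(F3)** Consider a counting process with bounded intensity. Almost surely, a sum of bounded predictable increments over its jumps up to time $T$ differs from its compensator by $o(T)$. Almost surely, the number of jumps is infinite exactly when the integrated intensity is.

Vector norms are Euclidean, and $y^\perp$ is $y$ rotated counterclockwise by a right angle.

## 3. Problem Formulation

### 3.1 Agent Dynamics and Network Structure

The agents $i\in\mathcal N=\{1,\dots,N\}$, with $N\ge2$, obey
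$$\dot x_i=u_i+d_i,\qquad x_i\in\mathbb R^2,\quad |u_i|\le1 .$$
Write $x_{ij}=x_i-x_j$. A connected undirected graph $G_0=(\mathcal N,E_0)$ is given, with $|x_{ij}(0)|<r$ on its edges. Agent $i$ can distinguish its neighbors $\mathcal N_i$ in $G_0$ from the other agents.

Agent $i$ has measurements $\hat x_i$ of $x_i$ and $y_{ij}$ of $x_{ij}$, for $j\in\mathcal N_i$. All measurement errors and disturbances $d_i$ have norm at most $\nu$. They may depend on the past in any progressively measurable way. Each agent may use its own right-handed frame centered at the workspace center.

### 3.2 Task Specifications

Agent $i$ has a private set $\Pi_i$ of regions, which are closed discs of radius at least $r_{\min}$.

**Assumption 1.** The concentric open discs of twice the radius, taken over all regions of all agents, are pairwise disjoint and lie in the unit disc. The convex hull of the initial positions lies in the unit disc and meets none of these enlarged discs.

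The unit disc and the unit speed only fix the units of length and time.

A *plan* for agent $i$ is a sequence $\varpi_{i1}\varpi_{i2}\dots$ in $\Pi_i$, consisting of a prefix and a periodic suffix of total length $K_i\le K$. Regions that do not occur in the plan are private obstacles.

**Definition 1.** Agent $i$ *executes* its plan, with completion times $0=t_0<t_1<\dots\to\infty$, if the following hold for every $j\ge1$:

- During $[t_{j-1},t_j]$ it meets $\varpi_{ij}$ and no other region of $\Pi_i$.
- At time $t_j$ it is outside all its regions.

We write $n_i(T)=\max\{j:t_j\le T\}$.

Each agent also has a private weight $w_i\in[1,w_{\max}]$. Let
$$U(x)=\sum_{\{i,j\}\in E_0}\frac{|x_{ij}|^2}{2(r^2-|x_{ij}|^2)} .$$
The *public data* are $N,r,r_{\min},K,w_{\max}$ and a bound $U_0\ge U(x(0))$.

### 3.3 Problem Statement

**Problem 1.** Design control laws, each using only the public data and the agent's own task and measurements, such that:

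1. $|x_{ij}(t)|<r$ for all $\{i,j\}\in E_0$ and $t\ge0$;
2. every agent executes its plan;
3. the long-run rates $n_i(T)/T$ are proportional to the weights up to a prescribed relative error, with as large a common factor as possible.

## 4. Solution

The solution has a discrete layer that produces waypoints, a continuous layer that makes the team follow the average of the private fields, and a switching layer. The letters $c,C$ denote positive constants that depend only on the public data, unless stated otherwise.

### 4.1 Discrete Plan Synthesis

Each agent obtains a plan from its own formula by the usual automata-based method [13]. If the formula has no *next* operator, Definition 1 ensures that it is satisfied by the labels of the regions that the agent actually enters. Under the service semantics of [4], any LTL formula is allowed, and the agent provides one set of services per step. A finite plan can be padded with an arbitrary suffix.

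For each of its regions, of radius $R$, the agent fixes an *exit point* at distance $3R/2$ from the center. Let $c_{i,2j-1}$ be the center of $\varpi_{ij}$ and $c_{i,2j}$ its exit point, and put $c_{i,0}=c_{i,2K_i}$. These are the *waypoints*. *Leg* $k$ leads from $c_{i,k-1}$ to $c_{i,k}$.

A *barrier* is either the boundary of a region or the *fence* $|x|=2$. During legs $2j-1$ and $2j$, the *active* barriers of agent $i$ are the fence and the boundaries of all its regions except $\varpi_{ij}$.

For a barrier $\gamma$, let $R_\gamma$ be its radius and $\rho$ the signed distance to it. The sign is positive outside a region and inside the fence. Put $n=\nabla\rho$ and $\ell=r_{\min}/4$. The *collar* of $\gamma$ is $\{0\le\rho\le\ell\}$, with coordinates $\rho$ and the polar angle $\theta$.

By Assumption 1 the collars are disjoint. The disc of radius $\ell/2$ around any waypoint is at distance at least $\ell/2$ from every collar.

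### 4.2 Continuous Controller Design

Fix a smooth radial probability density $\psi$ supported in $|x|\le\ell/2$. Define the smoothed logarithmic field
$$\Gamma(x)=\frac{x}{2\pi|x|^2}\int_{|y|\le|x|}\psi(y)\,dy .$$
It is smooth and satisfies $\operatorname{div}\Gamma=\psi$ and $|\Gamma(x)|\le1/(2\pi|x|)$. Put
$$Q=1+2Nw_{\max}\big(\|\Gamma\|_\infty+\|D\Gamma\|_\infty\big).$$

Fix smooth nonincreasing profiles $V,P$ on $[0,\infty)$ with the following properties:

- $P=2Q$ on $[0,\ell/8]$, and $P=0$ on $[\ell/4,\infty)$.
- $V=100Q/\ell$ on $[0,\ell/2]$, and $V=0$ on $[\ell,\infty)$.
- $V'<-3Q$ wherever $2Q\le V\le4Q$.
- $\int_{\rho_1}^{\ell}V\le\ell$, where $\rho_1$ is defined by $V(\rho_1)=4Q$.

The last two conditions hold when $V$ descends steeply enough. Extend both profiles smoothly so that they vanish for $\rho\le-\ell$. Each agent also chooses three unit *drift vectors* $b_{i,1},b_{i,2},b_{i,3}$ at mutual angles $2\pi/3$.

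The discrete state of agent $i$ consists of its leg $k_i$, a drift index $s_i\in\{1,2,3\}$ and an *escape bit* $a_i\in\{0,1\}$. It starts at $(1,1,0)$. Since the plan is eventually periodic, finitely many states suffice. The private field is
$$
\begin{aligned}
f_i(x)={}&Nw_i\big[\Gamma(x-c_{i,k_i-1})-\Gamma(x-c_{i,k_i})\big]+b_{i,s_i}\\
&+\sum_{\gamma\text{ active for }i}N_\gamma\big[V(\rho)n^\perp+P(\rho)n+a_iV(\rho)(n+n^\perp)\big],
\end{aligned}\tag{1}
$$
where $N_\gamma=N$ for a region and $N_\gamma=1$ for the fence. With $\tau(q)=1/(1+|q|)$ and $S(q)=\tau(q)q$, the control law is
$$u_i=S(q_i),\qquad q_i=f_i(\hat x_i)-\kappa\sum_{j\in\mathcal N_i}\frac{r^2\,y_{ij}}{(r^2-|y_{ij}|^2)^2}.\tag{2}$$
No term refers to common axes.

Until $T_0=4Nr\sqrt{2U_0}$, each agent uses $f_i=0$ and does not switch. After each of its own switches, an agent makes no further switch for a dwell time $\kappa^{-1/2}$. We use the small parameter
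$$e=\kappa^{-1/4}+(\kappa\nu)^{1/2}.$$
The next two lemmas hold for every switching signal that obeys these rules.

#### 4.2.1 Relative-Distance Maintenance

**Lemma 1.** *If $e$ is small enough, the relative-distance constraints hold at all times. During $[0,T_0]$ the agents stay within $\ell$ of their initial convex hull. For $t\ge T_0$ we have $|x_{ij}|\le C/\kappa$ for all pairs $i,j$.*

*Proof.* While $U\le U_0+1$, the edge lengths are bounded away from $r$. Hence $q_i=p_i-\kappa\nabla_iU$ with $|p_i|\le C$. From $q\cdot S(q)\ge|q|-1$ we get
$$y\cdot S(p-y)\le2|p|+1-|y|\qquad\text{for all }p,y .$$
For $\nu\le1/2$ it follows that
$$\dot U\le-\tfrac12\sum_i|\nabla_iU|+C/\kappa .$$

Direct computation gives $\sum_i\nabla_iU\cdot(x_i-x_1)\ge2U$. Every edge has length at most $r\sqrt{2U}$, so $|x_i-x_1|\le Nr\sqrt{2U}$. Therefore $\sum_i|\nabla_iU|\ge\sqrt{2U}/(Nr)$. Thus $\sqrt{2U}$ decreases at rate at least $1/(4Nr)$ whenever it exceeds $C/\kappa$. This proves the first and last claims.

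Before $T_0$, fix a unit vector $v$. An agent that maximizes $v\cdot x_i$ has $v\cdot x_{ij}\ge0$ for all $j$, so $v\cdot\dot x_i\le C\kappa\nu$. The convex hull therefore grows by at most $C\kappa\nu T_0\le\ell$. ∎

#### 4.2.2 Convergence to the Average Field

Let $F=\frac1N\sum_if_i$. With $m=(k_i,s_i)_{i\in\mathcal N}$ and $a=(a_i)_{i\in\mathcal N}$, we have
$$F=g_m+\sum_{\gamma\text{ active}}\big[Vn^\perp+Pn+a_\gamma V(n+n^\perp)\big],\tag{3}$$
$$g_m(z)=\sum_iw_i\big[\Gamma(z-c_{i,k_i-1})-\Gamma(z-c_{i,k_i})\big]+\frac1N\sum_ib_{i,s_i}.$$
Here $a_\gamma$ is the owner's bit for a region and the mean of all bits for the fence. The field $g_m$ and its derivative are bounded by $Q$, also when one drift term is omitted.

**Lemma 2.** *If $e$ is small enough, then for all $t\ge T_0$ and $T\ge0$,*
$$\int_t^{t+T}\sum_i|q_i-F(x_1)|\le Ce(1+T).$$

*Proof.* Let $L$ be the Laplacian of $G_0$, acting on stacked planar vectors, and let $L^+$ be its pseudoinverse. Put
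$$\zeta_i=f_i(x_1)-F(x_1)-\kappa r^{-2}(Lx)_i .$$
Then $\sum_i\zeta_i=0$. By Lemma 1, $|\zeta|\le C$ and $q_i=F(x_1)+\zeta_i+O(e^2)$.

The Jacobian of $S$ is symmetric, with eigenvalues at least $(1+|q|)^{-2}$. Hence
$$\zeta^T\dot x=\sum_i\zeta_i\cdot\big(S(F+\zeta_i)-S(F)\big)+O(e^2)\ge c|\zeta|^2-Ce^2 .$$
Between switches, the bounded function $W=\frac12\zeta^TL^+\zeta$ therefore satisfies
$$\dot W\le C-\kappa r^{-2}\zeta^T\dot x\le-c\kappa|\zeta|^2+C\kappa e^2 .$$
The interval contains at most $N(1+T\sqrt\kappa)$ switches, and each changes $W$ by at most $C$. So $\int|\zeta|^2\le Ce^2(1+T)$. The Cauchy-Schwarz inequality finishes the proof. ∎

### 4.3 Hybrid Control Structure

#### 4.3.1 Switching Protocol

Fix a smooth function $\chi$ that equals $1$ on $[0,Q]$, is positive on $[0,3Q)$ and vanishes on $[3Q,\infty)$. Outside its waiting periods, agent $i$ switches at random. The intensities are $\tau(q_i)$ times the following values.

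- **(I)** The leg $k_i$ advances by one, with value $w_i\psi(\hat x_i-c_{i,k_i})$.
- **(II)** The index $s_i$ moves to each of its two other values, with value $\chi(|q_i-b_{i,s_i}/N|)$.
- **(III)** The bit $a_i$ moves from $0$ to $1$ with value $\delta$, and from $1$ to $0$ with value $1$.

The completion time $t_j$ is the end of leg $2j$. Rule (II) mixes the motion, and it stops deep inside any agent's vortex. Rule (III) releases the team if errors have carried it onto a closed streamline.

**Lemma 3.** *If $e$ is small enough, every agent has $\rho>0$ for every active barrier at all times.*

*Proof.* Lemma 1 covers $[0,T_0]$ and gives $\rho(x_1)>\ell/8$ at time $T_0$. A barrier that becomes active later does so when its owner is within $\ell/2+\nu$ of its exit point. So $\rho(x_1)>\ell/8$ then as well.

On $\{0\le\rho\le\ell/8\}$, equation (3) gives $n\cdot F\ge Q$, and hence $n\cdot S(F)\ge c$. Suppose that $\rho(x_1)$ passes from $\ell/8$ to $\ell/16$ in time $T$, staying between these values while the barrier is active. Lemma 2 gives
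$$-\ell/16\ge cT-Ce(1+T),$$
which is impossible for small $e$. All other agents are within $C/\kappa<\ell/16$ of $x_1$. ∎

#### 4.3.2 The Rigid Team

An *instance* consists of regions as in Assumption 1, exit points, drift vectors, weights, and a purely periodic plan of period at most $K$ for each agent. For fixed public data the instances form a compact set, with finitely many combinatorial types. Legs are now counted cyclically, so $m$ ranges over a finite set $M$.

The *rigid process* $(z,m,a)$ follows $\dot z=F(z)$ and switches by (I)–(III) with $\hat x_i=z$ and $q_i=F(z)$. It has no factor $\tau$ and no dwell time. Denote its generator by $\mathcal L_\delta$. Setting $a=0$ and deleting (III) gives the *basic process*, with fields $F_m$ and generator $\mathcal L$.

Let $X_m$ be the set where $\rho\ge0$ for all active barriers, and let $X=\{(z,m):z\in X_m\}$. This set is compact. Both processes stay in it, since $n\cdot F\ge Q$ at $\rho=0$ and barriers change only near exit points.

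**Lemma 4.** *For each $m$ and each active barrier there is a smooth closed curve $\rho=\rho^*(\theta)\in(\ell/4,\ell)$, depending continuously on the instance, with the properties below. Call $\{0\le\rho\le\rho^*\}$ a trap. Let $A_m$ be $X_m$ without its traps, and let $A=\{(z,m):z\in A_m\}$.*

*(a) The set $A_m$ is open and connected, and $F_m$ is tangent to its boundary. On $A_m$,*
$$\operatorname{div}F_m=\sum_iw_i\big[\psi(z-c_{i,k_i-1})-\psi(z-c_{i,k_i})\big].$$

*(b) For any $a$, a switch $m\to m'$ of type (I) or (II) can occur in $X_m$ only at a point of $A_m\cap A_{m'}$. The rigid process never leaves $A$. If $a_\gamma$ stays positive, the process leaves the trap of $\gamma$ in bounded time.*

*(c) Along every forward orbit of $F_m$ in $A_m$, the total intensity of type (II) has infinite integral.*

*(d) For every $\theta$, $\ \int_{\rho^*(\theta)}^{\ell}V\le\ell+\frac43\oint_{\rho=\rho_1}|g_m|$.*

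*Proof.* *Where switching stops.* Fix an active collar and an agent $j$, and put
$$B=g_m-b_{j,s_j}/N+Vn^\perp .$$
This field does not depend on $s_j$. Where $|B|=3Q$ we have $2Q\le V\le4Q$, and therefore
$$\tfrac12\partial_\rho|B|^2\le3Q^2+V'(V-Q)<0 .$$
So $\{|B|\ge3Q\}=\{\rho\le\varrho_j(\theta)\}$ for a function $\varrho_j\ge\rho_1$ that is continuous in $\theta$ and in the instance. On this set $V\ge2Q$.

On the same set, agent $j$ has zero intensity of type (II), whatever $a$ is. For $\rho\le\rho_1$, the tangential component of $F-b_{j,s_j}/N$ is at least $3Q$. For $\rho_1\le\rho\le\varrho_j$ we have $P=0$ and $B\cdot(n+n^\perp)\ge V-\sqrt2Q>0$, so the escape term can only increase the norm.

Put $\varrho=\min_j\varrho_j$. In the basic process, the total intensity of type (II) vanishes in $X_m$ exactly on the sets $\{\rho\le\varrho\}$.

*The curve.* In the collar, $g_m$ is divergence-free. Its flux through the barrier is zero, because an active region contains no current source or sink, and the fence encloses all of them. Hence there is a single-valued function $H$ on the collar with
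$$(\nabla H)^\perp=g_m+Vn^\perp,\qquad\text{so that}\qquad|\nabla H-Vn|\le Q .$$
Thus $\partial_\rho H>0$ where $V>Q$, and $\partial_\rho H\ge\frac34V$ for $\rho\le\rho_1$.

Let $H^*=\min_\theta H(\varrho(\theta),\theta)$. Since $H^*\ge\min_\theta H(\rho_1,\theta)$,
$$H(\rho_1,\theta)-H^*\le\oint_{\rho=\rho_1}|g_m|\le4\pi Q<\tfrac34\int_{\ell/4}^{\rho_1}V .\tag{4}$$
So the equation $H=H^*$ has a unique solution $\rho^*(\theta)\in(\ell/4,\varrho(\theta)]$. It is smooth in $\theta$ and continuous in the instance.

This curve is a streamline of $F_m$, and $P$ vanishes on $A_m$. The traps lie in disjoint collars, and $Vn^\perp$ is divergence-free. This proves (a). The first inequality in (4), the bound $\partial_\rho H\ge\frac34V$ and the condition $\int_{\rho_1}^\ell V\le\ell$ give (d).

*Proof of (b).* Switches of type (I) occur away from all collars, at points permitted in both modes. A switch of $s_j$ in an active collar requires $\rho>\varrho_j$, and $\varrho_j$ is the same in both modes. This proves the first claim.

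Along the field (3), wherever $V\ge\sqrt2Q$,
$$\dot H\ge P(V-Q)+a_\gamma V(V-\sqrt2Q)\ge0 .$$
So the inequality $H>H^*$ persists near the curve. In the trap we have $V\ge2Q$, and hence $\dot H\ge a_\gamma Q^2$. This proves the other two claims.

*Proof of (c).* Suppose the integral is finite. The intensity is uniformly continuous along the orbit, so it tends to zero. The limit set of the orbit is connected and invariant, and therefore lies in $\{\rho\le\varrho\}$ for one barrier.

There the tangential speed is at least $Q$. So the limit set meets the angle at which $H^*$ is attained, and it contains a point with $H\le H^*$. But the orbit eventually stays in $A_m\cap\{V>Q\}$, where $H$ is constant along it and larger than $H^*$. This is a contradiction. ∎

The next lemma is the superposition principle behind the design.

**Lemma 5.** *The normalized area measure $\mu$ on $A$ is invariant and ergodic for the basic process.*

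*Proof.* Let $\phi\in C^1_b$. By Lemma 4(a), the flow contributes
$$-\sum_m\int_{A_m}\phi(z,m)\sum_iw_i\big[\psi(z-c_{i,k_i-1})-\psi(z-c_{i,k_i})\big]\,dz$$
to $\sum_m\int_{A_m}\mathcal L\phi$. Shifting the index $k_i$ shows that the switches of type (I) contribute the opposite amount. The intensities of type (II) are symmetric in $m,m'$ and are supported in $A_m\cap A_{m'}$, so they contribute zero. Invariance follows from (F1).

Now let $\phi$ be the indicator of an invariant set. Under the stationary law, its values at times $0$ and $t$ agree almost surely. Paths without a switch show that $\phi(\cdot,m)$ is invariant under the flow of $F_m$, up to null sets. Paths with one switch then show that $\phi(z,m)=\phi(z,m')$ for almost every $z$ at which $m\to m'$ has positive intensity.

Consider a point where $s_j$ can switch. Near it, the three functions obtained by varying $s_j$ coincide. Their common value is annihilated, as a distribution, by three fields whose differences are constant vectors spanning $\mathbb R^2$. It is therefore locally constant.

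By Lemma 4(c), the flow carries every point of $A_m$ to such a point. So $\phi(\cdot,m)$ is locally constant on the connected set $A_m$, and hence constant almost everywhere. The switches connect all modes, so $\phi$ is constant. ∎

The intensity with which agent $i$ completes steps is
$$J_i(z,m)=w_i\psi(z-c_{i,k_i})\,\mathbf 1\{k_i\text{ is even}\}.$$
Exactly half of the modes have $k_i$ even, and $\psi$ has integral one. Therefore
$$\frac{\mu(J_i)}{\mu(1+|F|)}=\beta w_i,\qquad\text{where}\qquad\frac1\beta=\frac2{|M|}\sum_m\int_{A_m}(1+|F_m|)\,dz .\tag{5}$$
By Lemma 4, $\beta$ depends continuously on the instance, and so does $\mu$ in total variation.

**Lemma 6.** *There is an absolute constant $c_0>0$ such that $\beta\ge c_0/(\|w\|_2\sqrt{1+\ln N})$.*

*Proof.* In this proof all constants are absolute. For each barrier $\gamma$, let $\gamma'$ be the circle $\rho=\rho_1$. Let $\sigma$ be area on $\{|z|\le2\}$ plus, for each $\gamma$, arc length on $\gamma'$ multiplied by $R_\gamma$. Since $\ell\le R_\gamma$ and $\sum_\gamma R_\gamma^2\le C$, the mass of $\sigma$ is bounded, and Lemma 4(d) gives
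$$\frac1\beta\le C+C\,\mathbb E\int|g_m|\,d\sigma ,$$
where $m$ is uniform on $M$.

Every waypoint $p$ is at distance at least $R_\gamma/4$ from every $\gamma'$. If $\gamma'$ meets the disc $\mathcal B(p,t)$, then $R_\gamma\le4t$. If moreover $\gamma$ bounds a region, that region lies in $\mathcal B(p,10t)$. The regions are disjoint, so
$$\sigma(\mathcal B(p,t))\le Ct^2\qquad\text{for all }t>0 .$$

Split $\Gamma=\Gamma_0+\Gamma_1$, where $\Gamma_0$ is the restriction of $\Gamma$ to $|x|\le N^{-1/2}$. Summing over dyadic annuli gives
$$\int|\Gamma_0(z-p)|\,d\sigma\le CN^{-1/2},\qquad\int|\Gamma_1(z-p)|^2\,d\sigma\le C(1+\ln N).$$
The terms with $\Gamma_0$ contribute at most $CN^{-1/2}\sum_iw_i\le C\|w\|_2$. The drift contributes at most $C$.

For fixed $z$, the vectors $\Gamma_1(z-c_{i,k_i-1})-\Gamma_1(z-c_{i,k_i})$ are independent over $i$. They have mean zero, because their sum over a cycle telescopes. Hence
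$$\mathbb E\int\Big|\sum_iw_i\big[\Gamma_1(z-c_{i,k_i-1})-\Gamma_1(z-c_{i,k_i})\big]\Big|^2d\sigma\le C\|w\|_2^2(1+\ln N).$$
The Cauchy-Schwarz inequality and $\|w\|_2\ge1$ finish the proof. ∎

The basic process has other invariant measures, carried by the traps. Rare escapes remove them.

**Lemma 7.** *Let instances $I_n$ converge to $I$, and let $0<\delta_n\to0$. Let $\xi_n$ be an invariant probability measure for the rigid process of $(I_n,\delta_n)$, carried by its set $X\times\{0,1\}^N$. Then $\xi_n$ converges weakly to the measure $\mu$ of $I$, placed at $a=0$.*

*Proof.* Put $\alpha_n=N\delta_n$. A superscript $n$ refers to the basic process of $I_n$. Fix a bounded continuous $\phi\ge0$ and let $v_n=\alpha_nR^n_{\alpha_n}\phi$.

*Step 1: $v_n\to\mu(\phi)$ in $L^1(\mu)$.* For $\lambda>0$, the resolvent identity gives
$$v_n=\alpha_nR^n_{\alpha_n}(\lambda R^n_\lambda\phi)+\alpha_nR^n_\lambda(\phi-v_n).$$
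The last term is $O(\alpha_n/\lambda)$, and $\alpha_nR^n_{\alpha_n}$ is a contraction of $L^1(\mu^n)$ that fixes constants. Also $\mu^n\to\mu$ in total variation, and $R^n_\lambda\phi\to R_\lambda\phi$ pointwise. Hence
$$\limsup_n\|v_n-\mu(\phi)\|_{L^1(\mu)}\le\|\lambda R_\lambda\phi-\mu(\phi)\|_{L^1(\mu)} .$$
Let $\lambda\to0$ and apply Lemma 5 and (F1).

*Step 2: $v_n(y_n)\to\mu(\phi)$ whenever $y_n\to y\in A$.* We first show that the basic process of $I$, started at $y$, almost surely makes infinitely many switches of type (II). Each switch of type (I) is followed by a fixed time outside all collars, where the intensity of type (II) is $2N$. By (F3), infinitely many switches of type (I) therefore force infinitely many of type (II). A finite total number of switches is excluded by Lemma 4(c) and (F3).

For a fixed sequence of modes, $z(t)$ is a smooth function of the switching times. Its derivative with respect to the time of a switch $m\to m'$ is the vector $F_m-F_{m'}$ at that switch, transported by the invertible linearized flow. At a switch of $s_j$, the two possible differences are equally likely and linearly independent. So if the rank of the derivative is less than two, it increases with conditional probability at least $1/2$. The probability $\epsilon_t$ that the rank is less than two at time $t$ therefore tends to zero.

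The law at time $t$ is a countable sum, over mode sequences, of images of densities of switching times. These densities converge in $L^1$, and the maps converge in $C^1$, as $(I_n,y_n)\to(I,y)$. Apply (F2) on the open sets where the limiting map has rank two. Apart from mass $\epsilon_t+o(1)$, the measures $P^n_t(y_n,\cdot)$ then converge in total variation to an absolutely continuous measure on $A$.

Since $v_n=P^n_tv_n+O(\alpha_nt)$, Step 1 gives
$$\limsup_n|v_n(y_n)-\mu(\phi)|\le2\|\phi\|_\infty\epsilon_t .$$
Now let $t\to\infty$.

*Step 3: balance.* In the rigid process the bits are autonomous, so $\xi_n(a=0)=(1+\delta_n)^{-N}\to1$. Let $\bar\xi_n$ be $\xi_n$ conditioned on $a=0$. Let $\mathcal K_n(y,\cdot)$ be the law of the state on return to $a=0$, after a uniformly chosen bit is turned on at $y$.

The process observed only while $a=0$ has generator $\mathcal L^n+\alpha_n(\mathcal K_n-1)$ and invariant measure $\bar\xi_n$. Testing with $R^n_{\alpha_n}\phi$ gives
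$$\bar\xi_n(\phi)=(\bar\xi_n\mathcal K_n)(v_n).\tag{6}$$

Pass to a subsequence along which $\bar\xi_n\to\xi$. The limit is carried by $X$. With probability tending to one, an excursion involves a single bit and lasts an exponential time. Thus $\bar\xi_n\mathcal K_n\to\xi\mathcal K$, where $\mathcal K$ is the kernel of such an excursion for $I$. By Lemma 4(b), $\mathcal K(y,A)=1$ for $y\in A$, and $\mathcal K(y,A)>0$ for $y\in X\setminus A$.

Put $p=(\xi\mathcal K)(A)$. Equation (6), Step 2 and Fatou's lemma for weakly converging measures give $\xi(\phi)\ge p\,\mu(\phi)$. Since $\phi\ge0$ was arbitrary, $\xi\ge p\mu$. Therefore
$$\xi(A)\ge p=\xi(A)+\int_{X\setminus A}\mathcal K(y,A)\,d\xi(y).$$
So $\xi(X\setminus A)=0$. It follows that $p=1$ and $\xi=\mu$. ∎

#### 4.3.3 Task Satisfaction and Rates

**Theorem 8.** *For every $\varepsilon\in(0,1)$ there are $\delta,\kappa,\nu>0$, depending only on $\varepsilon$ and the public data, with the following property. Consider any team as in Sec. 3 that satisfies Assumption 1, with errors and disturbances bounded by $\nu$. Under the law (1)–(2) and the protocol (I)–(III):*

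1. *On every sample path, the relative-distance constraints hold and no agent touches an active barrier.*
2. *Almost surely, every agent executes its plan.*
3. *Almost surely, for every agent $i$,*
$$(1-\varepsilon)\beta w_i\le\liminf_{T\to\infty}\frac{n_i(T)}T\le\limsup_{T\to\infty}\frac{n_i(T)}T\le(1+\varepsilon)\beta w_i .$$

*Here $\beta$ is given by (5) for the plan suffixes, and $\beta\ge c_0/(\|w\|_2\sqrt{1+\ln N})$.*

*Proof.* Lemmas 1 and 3 give the first claim when $e$ is small.

*Choice of $\delta$.* For an instance $I$ and $\eta\ge0$, let $\mathcal M(I,\delta,\eta)$ be the set of probability measures $\xi$ on $X\times\{0,1\}^N$ such that
$$|\xi(\tau(F)\mathcal L_\delta\phi)|\le\eta\|\phi\|_{C^1}\qquad\text{for all }\phi\in C^1_b,$$
where the norm is taken over $|z|\le3$.

If $\eta=0$, the measure $\xi'=\tau(F)\xi/\xi(\tau(F))$ is invariant by (F1), and
$$\xi(\tau(F)J_i)=\frac{\xi'(J_i)}{\xi'(1+|F|)} .$$
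By Lemma 7, equation (5) and compactness of the set of instances, we can fix $\delta>0$ so that this number is within $\varepsilon\beta w_i/4$ of $\beta w_i$. This holds for all $I$, all $i$ and all $\xi\in\mathcal M(I,\delta,0)$.

For this $\delta$ there is $\eta>0$ such that
$$|\xi(\tau(F)J_i)-\beta w_i|\le\varepsilon\beta w_i/2\qquad\text{for all }I,\ i\text{ and }\xi\in\mathcal M(I,\delta,\eta).\tag{7}$$
Otherwise, a subsequence of counterexamples with $\eta\to0$ would converge to an element of some $\mathcal M(I,\delta,0)$ that violates the previous bound.

*The actual team.* Until the end of leg $2K_i$, agent $i$ behaves as if its plan were $(\varpi_{i1}\dots\varpi_{iK_i})^\omega$. Afterwards it follows its periodic suffix. Each agent changes stage at most once. Thus every sample path is eventually governed by one of at most $2^N$ instances, say $I$. The almost-sure statements below hold simultaneously for all these instances.

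Let $Y=(x_1,m,a)$, and let $\xi$ be any limit point of its normalized occupation measures over $[0,T]$ as $T\to\infty$. By Lemma 3, $\xi$ is carried by $X\times\{0,1\}^N$.

Take $\phi$ in a countable $C^1$-dense family. The change in $\phi(Y)$ is bounded, and it equals $\int\dot x_1\cdot\nabla\phi$ plus the sum of its jumps. By (F3), we may replace this sum by its compensator at a cost of $o(T)$. We then make two further replacements:

- We ignore the dwell times. By (F3), the number of switches is at most $CT+o(T)$, so the dwell times occupy an asymptotic fraction at most $C\kappa^{-1/2}\le Ce$.
- We replace $\hat x_i$ by $x_1$ and $q_i$ by $F(x_1)$, and we drop $d_1$. All the functions involved are Lipschitz, so by Lemmas 1 and 2 the time average changes by at most $Ce\|\phi\|_{C^1}$.

The resulting integrand is $\tau(F)\mathcal L_\delta\phi$. Hence $\xi\in\mathcal M(I,\delta,Ce)$ almost surely.

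The same replacements in the compensator of $n_i$ show that every limit point of $n_i(T)/T$ is within $Ce$ of $\xi(\tau(F)J_i)$ for some such $\xi$. Choose $\kappa$ large and then $\nu$ small, so that $Ce\le\eta$ and $Ce\le\varepsilon\beta/2$ for all instances. This is possible by Lemma 6. Then (7) gives the asserted rate bounds for the instance $I$.

In particular, all rates are positive. So every agent leaves its first stage, and $I$ is the instance of the suffixes.

It remains to check Definition 1. For $\nu<\ell$, leg $2j-1$ ends inside $\varpi_{ij}$, and leg $2j$ ends outside all regions. By Lemma 3, the agent meets no other region of $\Pi_i$ during these two legs. The dwell time gives $t_j\to\infty$. ∎

## 5. Case Study: Comparison with Centralized Control

We compare Theorem 8 with a controller that knows all tasks and has neither errors nor disturbances. The comparison concerns teams whose extent is small relative to the workspace.

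**Theorem 9.** *Suppose that $r\cdot\operatorname{diam}(G_0)\le1/(24\sqrt N)$. For all weights there are tasks satisfying Assumption 1, in which each agent alternates between two regions of radius $1/(24\sqrt N)$, with the following property. Suppose that trajectories of speed at most one respect the relative-distance constraints and execute the plans with $\liminf_T n_i(T)/T\ge\beta'w_i$ for all $i$. Then*
$$\beta'\le\frac{6\sqrt{1+\ln N}}{\|w\|_2}.$$
*For equal weights, $\beta'\le6/\|w\|_2$.*

*Proof.* Order the agents so that $w_1\ge\dots\ge w_N$. Choose $2N$ points successively in the disc $|x|\le1/2$, each as far as possible from the earlier ones. By comparing areas, the point chosen after $k$ others is at distance at least $1/(2\sqrt k)$ from them. So the first $2j$ points are pairwise at least $1/(3\sqrt j)$ apart.

Center the regions of agent $i$ at points $2i-1$ and $2i$, and start the team near $(0.9,0)$. Then Assumption 1 holds.

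Whenever an agent visits one of its regions, agent 1 is within $1/(12\sqrt N)$ of its center. Select one visit for each completed step of agents $1,\dots,j$, and order these visits in time. Consecutive visits concern different regions. Between them, agent 1 travels at least
$$\frac1{3\sqrt j}-\frac1{6\sqrt N}\ge\frac1{6\sqrt j}.$$
Hence $\beta'\sum_{i\le j}w_i\le6\sqrt j$, and so $\beta'w_j\le6/\sqrt j$. Squaring and summing over $j$ gives the first bound. Taking $j=N$ gives the second. ∎

In this regime, communication and central planning can improve the worst-case guarantee of Theorem 8 by a factor of at most $O(\log N)$. For equal weights the factor is at most $O(\sqrt{\log N})$.

## 6. Conclusion and Future Work

For planar point agents and separated circular regions, private reach-avoid plans can be composed by adding vector fields. The resulting law needs no messages, no arrival detection and no complete graph. It tolerates small errors, enforces private avoidance requirements on every sample path, and shares the team's motion in proportion to the weights.

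The rates are long-run averages, and the gains and error tolerance come from a compactness argument. Explicit values and finite-time bounds remain open. So do the removal of the logarithmic gap and extensions to overlapping regions, inter-agent collision avoidance and unknown team size.
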